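# Guarantees and Limits for Maximization of k-Submodular Functions with a Matroid Constraint on Element–Label Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-submodular function assigns a value to each partial labeling of a ground set with $k$ labels. For monotone objectives, greedy labeling achieves ratio $1/2$, and local search achieves $1/2-\varepsilon$ for a submodular function under two matroids. We prove that these guarantees cannot be combined. There is an absolute constant $\delta_0>0$ such that, for every sufficiently large fixed $k$, a $(1/2-\delta_0)$-approximation for monotone $k$-submodular maximization under one partition matroid on element–label pairs requires exponentially many value queries. We also give a randomized $0.346$-approximation for monotone functions under a strongly base orderable matroid on the pairs, together with another such matroid on the elements. This improves the ratio $1/3$ obtained in 2015 for individual size constraints, with arbitrary $k$ and arbitrary budgets.

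**Keywords:** $k$-submodularity · Matroid constraint · Individual size constraints · Query complexity · Approximation algorithm

## 1 Introduction

Let $G$ be a ground set of $n$ elements and let $k\in N_+$. A *labeling* is a tuple $\boldsymbol x=(X_1,\dots,X_k)$ of disjoint subsets of $G$. We identify it with the set of pairs $\{(v,i):v\in X_i\}$, and call $\bigcup_iX_i$ its support. A function $f$ on labelings is $k$-submodular [9] if

$$f(\boldsymbol x)+f(\boldsymbol y)\ge f(\boldsymbol x\sqcup\boldsymbol y)+f(\boldsymbol x\sqcap\boldsymbol y).$$

Here $\boldsymbol x\sqcap\boldsymbol y$ consists of the common pairs, and $\boldsymbol x\sqcup\boldsymbol y$ is the union with all elements that receive two different labels removed. The case $k=1$ is submodularity.

For monotone submodular functions, the greedy algorithm has ratio $1-1/e$ under a cardinality constraint [12]. Lee, Sviridenko and Vondrák [11] obtained $1/2-\varepsilon$ under two matroids by local search. Sarpatwar et al. [15] joined the two methods to handle a knapsack and a matroid.

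For monotone $k$-submodular functions without constraints, greedy has ratio $1/2$ [21]. Iwata et al. [10] obtained $k/(2k-1)$, and Chen [4] recently proved this optimal for $k\ge2$. The ratio $1/2$ survives a matroid on the support [14] or a knapsack [19], and survives a fixed number of knapsacks up to $\varepsilon$ [5]. See [1, 20] for recent non-monotone results. Less is known when the constraint depends on the labels. Ohsaka and Yoshida [13] obtained $1/3$ under the individual size constraints $|X_i|\le B_i$. To our knowledge, this has not been improved for general $k$ and $B_i$.

Yu, Li, Zhou and Liu [22] treated a knapsack and a matroid by nesting greedy labeling inside a swap search, and pointed to rounding as the obstacle to optimal ratios under combined constraints. Their approach raises a basic question: can labeling and exchange be combined without loss?

A matroid on the pairs $G\times[k]$ is a natural test, since the ratio $1/2-\varepsilon$ is available in each of three neighboring problems:

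1. when the matroid is removed;
2. when $f$ is given as a monotone submodular function on all sets of pairs, by [11];
3. when fractional solutions are allowed, by the argument of [18] (see Sect. 5).

Our contributions are as follows.

- We answer the question in the negative. For all sufficiently large $k$, one partition matroid on the pairs forces the ratio for monotone functions below $1/2$ by an absolute constant, in the value oracle model (Theorem 1). The previous lower bound was the unconstrained one, $k/(2k-1)$. Our constant is very small, and we do not optimize it.
- We obtain the ratio $3/(5+9\ln\frac32)-\varepsilon$, which exceeds $0.346$ for small $\varepsilon$, for monotone functions under strongly base orderable matroids on the support and on the pairs (Theorem 2). This covers individual size constraints, and also two partition or laminar matroids on the support.

The lower bound uses the hidden-solution framework of [6, 10, 17], a smoothing step in the style of [17], and the merging of matchings from [3]. Its new ingredient is a perturbation that rewards collisions in an expander. The algorithm draws on the path exchanges of [11], non-oblivious local search [7] and residual random greedy [2].

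Section 2 gives the definitions and the algorithm. Section 3 proves the lower bound, Sect. 4 analyzes the algorithm, and Sect. 5 discusses what remains open.

## 2 Preliminaries

### 2.1 k-Submodular Function

Write $f(A\mid S)=f(S\cup A)-f(S)$ whenever $S\cup A$ is a labeling. The function $f$ is *monotone* if these differences are nonnegative. It is *orthant submodular* if $f(p\mid S)\ge f(p\mid T)$ whenever $S\subseteq T$ and the element of the pair $p$ is unlabeled in $T$. In other words, $f$ is submodular on the subsets of any one labeling.

**Lemma 1** [21]**.** *A monotone function on labelings is $k$-submodular if and only if it is orthant submodular.*

Throughout, $f$ is monotone and $f(\emptyset)=0$. A value query returns $f(S)$ for any labeling $S$, feasible or not.

### 2.2 k-Submodular Maximization with a Matroid Constraint on Pairs

We are given a matroid on $G$, possibly the free matroid. The labelings with independent support form a matroid $\mathcal M_1$ on $G\times[k]$. Let $\mathcal M_2$ be a second matroid on $G\times[k]$. A set of pairs is *feasible* if it is independent in both. The problem is

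$$\mathrm{OPT}=\max\{f(\boldsymbol x)\mid \boldsymbol x\text{ is feasible}\}.\tag{1}$$

A matroid is *strongly base orderable* if any two bases $B,B'$ admit a bijection $\sigma:B\to B'$ such that $(B'\setminus\sigma(A))\cup A$ is a base for every $A\subseteq B$. Such a bijection fixes $B\cap B'$ pointwise. Partition, laminar and transversal matroids have this property [16]. If the matroid on $G$ has it, then so does $\mathcal M_1$, by applying the bijection to supports.

**Lemma 2.** *Let $\mathcal M_1,\mathcal M_2$ be strongly base orderable. Let $T\cup\boldsymbol x$ and $T\cup\boldsymbol o$ be feasible, with $T$ disjoint from $\boldsymbol x\cup\boldsymbol o$. After adding to $\boldsymbol x$ dummy pairs that $f$ and the matroids ignore, there are injections $m_1,m_2:\boldsymbol o\to\boldsymbol x$ such that:*

1. *$T\cup\big(\boldsymbol x\setminus(m_1(B)\cup m_2(B))\big)\cup B$ is feasible for every $B\subseteq\boldsymbol o$;*
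2. *if $p\in\boldsymbol o$ and $a\in\boldsymbol x$ label the same element, then $a=m_1(p)$.*

*Proof.* Extend both sets to bases of $\mathcal M_j$, and let $\sigma_j$ be the bijection from the base containing $\boldsymbol o$ to the base containing $\boldsymbol x$. It fixes $T$. Put $m_j(p)=\sigma_j(p)$ if this pair lies in $\boldsymbol x$, and let $m_j(p)$ be a new dummy otherwise. This gives the first claim. For the second, exchanging $\sigma_1(p)$ for $p$ gives a labeling. So either $a=\sigma_1(p)$, or $a=p$, in which case $\sigma_1(p)=p$. □

### 2.3 Algorithm

Each round finds a feasible extension whose random one-third sample has a locally optimal expected value. It then commits only to such a sample. Let $M$ be the largest value of a feasible single pair, so $M\le\mathrm{OPT}\le nM$. We may assume $M>0$. Put $\ell=\lceil1/\varepsilon\rceil$ and $\tau=\varepsilon M/n$.

**Algorithm 1.** Sampled Local Search

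1. Set $T\leftarrow\emptyset$.
2. Repeat $\lceil\ln(1/\varepsilon)\rceil$ times:
   - (a) Define $F(\boldsymbol y)=\mathbb E f(S\mid T)$, where $S$ keeps each pair of $\boldsymbol y$ independently with probability $1/3$. Set $\boldsymbol x\leftarrow\emptyset$.
   - (b) Call $\boldsymbol y$ a *neighbor* of $\boldsymbol x$ if $\boldsymbol y\cap T=\emptyset$, $T\cup\boldsymbol y$ is feasible, $|\boldsymbol y\setminus\boldsymbol x|\le\ell$ and $|\boldsymbol x\setminus\boldsymbol y|\le2\ell$. While some neighbor has an estimated $F$-value exceeding that of $\boldsymbol x$ by at least $3\tau$, move to it. Stop after at most $n^2/\varepsilon+1$ moves.
   - (c) Add each pair of $\boldsymbol x$ to $T$ independently with probability $1/3$.
3. Return $T$.

All sampled values lie in $[0,nM]$. Hence polynomially many samples make all estimates of a round accurate to within $\tau$, with probability at least $1-\varepsilon$. In that event every move gains at least $\tau$, the limit on moves is not reached, and the final $\boldsymbol x$ satisfies

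$$F(\boldsymbol y)\le F(\boldsymbol x)+5\tau\quad\text{for every neighbor }\boldsymbol y.\tag{2}$$

The running time is polynomial in $n$ and $k$ for fixed $\varepsilon$.

## 3 Analysis of the Lower Bound for a Partition Matroid Constraint

**Theorem 1.** *There are absolute constants $k_0$ and $\delta_0>0$ such that the following holds for every $k\ge k_0$. Any randomized $(1/2-\delta_0)$-approximation algorithm for problem (1) makes $2^{\Omega(n)}$ value queries. This holds even if the support is unconstrained and $\mathcal M_2$ is an explicitly given partition matroid with unit capacities.*

We first describe the idea. Suppose a fraction $b$ of the elements carry their label from a hidden solution, and a fraction $a$ carry other labels. The function $a-a^2/2+b(1-a)$ gives the familiar gap $1/2$. It cannot simply be lowered, because the marginal value $1-a-b$ of a wrong label vanishes on complete labelings.

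We add a bonus for violating the matroid, which grows as the labeling nears completion. Completing a typical partial labeling with hidden labels does violate the matroid. The growing bonus therefore gives wrong labels a positive marginal value there, which leaves room to lower the function. Feasible solutions suffer the decrease and collect almost none of the bonus.

### 3.1 The Instance

Fix $\theta=10^{-3}$ and $d=2^{14}$. Take $n$ *slots* and $d$ bijections from $G$ to the slots. Join each element to its $d$ images. This gives a $d$-regular bipartite multigraph, in which $\Gamma$ denotes neighborhoods.

**Lemma 3.** *There is a constant $h_0\in(0,1/4)$ such that, for every $n$, the bijections can be chosen with $|\Gamma(A)|\ge(d-1-\theta)|A|$ for all $A\subseteq G$ of size at most $2h_0n$.*

*Proof.* This is standard; see [8]. Choose the bijections at random and expose the $dm$ images of an $m$-set. Each repeats an earlier slot with probability at most $2dm/n$. The probability that some $m$-set has at least $(1+\theta)m$ repeats is at most

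$$(en/m)^m\,2^{dm}\,(2dm/n)^{(1+\theta)m}.$$

For small $h_0$, this is at most $4^{-m}$ whenever $m\le2h_0n$. Sum over $m$. □

Fix such a graph. A label is a pair $(j,c)\in[d]\times[K]$, where $K$ is a constant chosen later and $c$ is called the *color*. Giving this label to $v$ *uses* the $j$-th edge of $v$ and the slot at its other end. The matroid $\mathcal M_2$ allows each slot to be used at most once.

**Lemma 4.** *For every fixed $\beta>0$ there is a random matching $O$ such that each fixed edge set $E$ satisfies $\big||O\cap E|-|E|/d\big|\le\beta n$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* We merge two edge-disjoint matchings as follows. Delete at most $4n/L$ edges from their union so that every component has at most $L$ edges. In each component, keep the edges of one of the two matchings, chosen by a fair coin. By Hoeffding's inequality, the result meets $E$ in the average of the two previous counts, up to $5n/L$, except with probability $2e^{-n/L^3}$.

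Merge the $d$ perfect matchings of the graph along a complete binary tree. The total error is at most $5n\log_2d/L$, which is at most $\beta n$ for a large constant $L$. □

Draw $O$ as in Lemma 4, and independently give each element a uniform hidden color. A pair is *correct* if it uses an edge of $O$ and has the hidden color of its element. Otherwise it is *wrong*. The set $\boldsymbol o$ of correct pairs is feasible.

For a labeling $S$, call a slot *settled* if all its neighbors are labeled and exactly one pair of $S$ uses it. Call an edge *open* if its element is unlabeled and its slot is unused. Let

- $u(S)$ be the number of unlabeled elements;
- $r(S)\ge u(S)$ be the number of unused slots;
- $N(S)$ be the number of open edges;
- $\kappa(S)$ be the number of open edges in $O$.

Define

$$W(S)=\#\{\text{unsettled slots}\}-d\,u(S),\qquad \Xi(S)=\kappa(S)+\frac{N(S)-2r(S)-4u(S)}{d}.$$

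Split $S$ into its wrong pairs $S^-$ and its correct pairs $S^+$. The *statistics* of $S$ are

$$Y(S)=(a,b,w,z,X)=\tfrac1n\big(|S^-|,\ |S^+|,\ W(S^-),\ W(S)-W(S^-),\ \Xi(S^-)\big).$$

Write $h=1-a$, so that $0\le b\le h$. The *direction* of a pair $p$ at $S$ is $n\,(Y(S\cup\{p\})-Y(S))$.

**Lemma 5.** *The statistics have the following properties.*

1. *A correct pair has direction $(0,1,0,\Delta,0)$. A wrong pair has direction $(1,0,\Delta_1,\Delta_2-\Delta_1,\Delta_3)$. Here $\Delta,\Delta_1,\Delta_2\in[0,d]$ and $|\Delta_3|\le5$.*
2. *The functions $w$, $z$ and $-X$ are orthant submodular, and $a,b$ are additive.*
3. *We have $w\ge-dh$, $w+z\ge-d(h-b)$ and $0\le z\le db$. If $h\le2h_0$, then $w\ge-(1+\theta)h$.*
4. *We have $w+z\ge(2-12/d)h-2X-(d+1)(h-b)$.*

*Proof.* Adding a pair settles between $0$ and $d$ slots and unsettles none. It changes $\kappa$, $N$ and $r$ by at most $2$, $2d$ and $1$, respectively. This proves part 1.

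The number of settled slots is a sum of indicators $\mathbf 1[A\subseteq S]$, where $A$ ranges over the labelings of a slot's neighborhood that use the slot exactly once. Each indicator is supermodular in every orthant. Up to affine terms, $-nw$ is the sum of the indicators whose set $A$ has only wrong pairs, and $-nz$ is the sum of the others. So $w$ and $z$ are orthant submodular.

The indicator that an edge is open is supermodular in every orthant, and hence so are $\kappa$ and $N$. The second difference of $r$ in two pairs is nonzero only if both use the same unused slot, and then it equals $1$. In that case each of the two pairs closes both of their edges, so the second difference of $N$ is at least $2$. Thus $N-2r$ is supermodular, which proves part 2.

Every slot adjacent to an unlabeled element is unsettled. Together with Lemma 3 and part 1, this gives part 3.

For part 4, put $r=r(S^-)/n$ and $\kappa=\kappa(S^-)/n$. Correct pairs use distinct slots, and at most $\kappa n$ of them use slots left unused by $S^-$. So $S$ leaves at least $(r-\kappa)n$ slots unused, and uses at least $(b-\kappa)n$ slots more than once. All these slots are unsettled. Therefore

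$$w+z\ge r+b-2\kappa-d(h-b).$$

Now substitute $\kappa\le X+(2r+4h)/d$ and use $r\ge h$. □

### 3.2 The Function

Fix three smooth functions on the real line:

- $\omega$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\gamma$ is equal to $1$ on $(-\infty,-2]$ and to $0$ on $[0,\infty)$. It satisfies $-1\le\gamma'\le0$ everywhere and $\gamma'=-1/2$ on $[-3/2,-1/2]$.
- $\psi$ is concave and nondecreasing, with $\psi(x)=x$ for $x\le4$ and $\psi\le5$.

Put

$$g(s)=s+\tfrac1{10}\int_0^s\gamma,\qquad q(s,D,\pi)=g(s)+\pi sg'(s)+D+\tfrac1{10}\gamma(s)\psi(D).$$

Subscripts denote partial derivatives. The next lemma is the source of the gap.

**Lemma 6.** *For $\pi\ge0$ we have $q_s>0$ and $q_D>0$. For $s\ge-d$, $D\ge0$, $\pi\in[0,1]$ and $\Delta_1,\Delta_2\in[0,d]$, let*

$$I=sq_s+Dq_D+\pi q_\pi+(q_s-q_D)\Delta_1+q_D\Delta_2.$$

*Then $I\ge-4d$. If moreover $s\ge-1-\theta$, $s+D\ge2-4\theta$ and $\pi\ge1/2$, then $I\ge1/25$.*

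*Proof.* We have $1\le g'\le1.1$ and

$$q_s=(1+\pi)g'+\tfrac1{10}(\pi s+\psi)\gamma',\qquad q_D=1+\tfrac1{10}\gamma\psi'.$$

Since $s\gamma'\ge0$, $\psi\gamma'\ge-5$ and $0\le\psi'\le1$, it follows that $q_s\ge1/2$, $q_D\ge1$ and $q_s-q_D\ge\pi-1/2$. The first three terms of $I$ add up to $A_1+A_2$, where

$$A_1=(1+2\pi)sg'+D\big(1+\tfrac1{10}\gamma\psi'\big),\qquad A_2=\tfrac1{10}s(\pi s+\psi)\gamma'.$$

In the stated range, $A_1\ge-3.3d$ and $A_2\ge-0.4$. This gives $I\ge-4d$.

Under the additional hypotheses, $I\ge A_1+A_2$. If $s\ge0$, then $A_1+A_2\ge s+D>1$. So let $s<0$. Then $\pi s+\psi\ge s+\min\{D,4\}\ge2-4\theta$, and hence $A_2\ge0$. If $D\ge4$, then $A_1\ge4-3.3(1+\theta)>1/2$. If $D<4$, then

$$A_1\ge(3s+D)g'\ge(2s+2-4\theta)g'.$$

For $s\ge-1/2$ this exceeds $0.9$. For $s<-1/2$ it is at least $-0.0066$, while $A_2\ge(2-4\theta)/40=0.0499$. □

Put $\nu=\theta/(d+3)$ and $C=5d\max\{1/\nu,1/h_0\}$. We choose positive constants

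$$\eta,\quad\delta,\quad\mu,\quad\xi,\quad\beta,\quad1/K$$

in this order, each sufficiently small in terms of the earlier ones. Then we let $n$ be large. The notation $O_\eta(\cdot)$ hides factors that may depend on $\eta$, but not on later parameters.

With $\hat h=1-a+\eta$, define

$$\begin{aligned}
\rho(a)&=\tfrac1{50}\ln\hat h+C\big(a+\eta/\hat h\big),\\
P(a,w)&=a-\tfrac{a^2}2+\delta\big[g(w/\hat h)+\rho(a)\big],\\
Q(a,b,w,z)&=a-\tfrac{a^2}2+bh+\delta\big[q(w/\hat h,\,z/\hat h,\,b/\hat h)+\rho(a)+b\rho'(a)\big],\\
H(a,X)&=\tfrac{5d}\eta\;\omega\big(2-\tfrac h{h_0}\big)\;\omega\big(\tfrac{2X}{\theta\eta}-1\big).
\end{aligned}$$

The function $P$ is what an algorithm sees. The function $Q$ agrees with $P(a+b,w+z)$ to first order at $b=z=0$. The term $H$ handles labelings whose wrong pairs are unusually well aligned with $O$.

Let $\lambda(b)=\omega(1+\xi\ln2b)$, with $\lambda(0)=0$. Then $\lambda=0$ on $[0,\beta]$ and $\lambda=1$ on $[1/2,1]$. Both $|b\lambda'|$ and $|b^2\lambda''|$ are $O(\xi)$. Writing $t=a+b$, set

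$$\begin{aligned}
\Phi_0&=P(t,w+z)-\delta(h-b)H,\qquad \Phi_1=Q-\delta(h-b)H,\\
\Phi&=(1-\lambda(b))\Phi_0+\lambda(b)\Phi_1+\mu\big(t-t^2/4\big),\\
f(S)&=\Phi(Y(S))-\Phi(Y(\emptyset)).
\end{aligned}$$

The function $\Phi$ is smooth for $a,b\ge0$ with $a+b\le1$. The statistics lie in a bounded set, so $f$ is bounded independently of $n$.

**Lemma 7.** *The function $f$ is monotone and $k$-submodular for every choice of $O$ and the hidden colors.*

*Proof.* Fix a labeling $S$. We first show that, at $Y(S)$, both $\Phi_0$ and $\Phi_1$ have nonnegative first derivatives and nonpositive second derivatives in the directions of Lemma 5(1).

**Step 1: first derivatives of $\Phi_0$.** Since $C\ge1/50$, we have $\rho'(a)\ge-h/(50\hat h^2)$. So whenever $w\ge-dh$,

$$P_a(a,w)=h+\delta\big[wg'(w/\hat h)/\hat h^2+\rho'(a)\big]\ge h\big(1-O_\eta(\delta)\big)\ge h/2.\tag{3}$$

Also $P_w>0$. By Lemma 5, the derivative of $P(t,w+z)$ in any of our directions is at least $(1-t)/2=(h-b)/2$. The derivative of $-\delta(h-b)H$ is at least

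$$\delta H-O_\eta(\delta)(h-b).\tag{4}$$

The sum is nonnegative.

**Step 2: first derivatives of $\Phi_1$.** In a correct direction, the derivative is $P_a(a,w)+\delta q_D\Delta/\hat h+\delta H$. This is nonnegative by (3).

For a wrong direction, put $s=w/\hat h$, $D=z/\hat h$ and $\pi=b/\hat h$. By the chain rule and (4), the derivative is at least

$$(h-b)\big(1-O_\eta(\delta)\big)+\delta J,\qquad J=I/\hat h+\rho'+b\rho''+H,$$

with $I$ as in Lemma 6. Differentiating $\rho$ gives

$$J\ge\frac{I-1/25}{\hat h}+C+\frac{C\eta}{\hat h^2}+H.$$

It suffices to show $J\ge-C(h-b)/\eta^2$. We always have $I-1/25\ge-5d$.

*Case 1: $h>h_0$.* Then $J\ge C-5d/h_0\ge0$.

*Case 2: $h\le h_0$ and $X\ge\theta\eta$.* Then $H=5d/\eta\ge5d/\hat h$, so $J\ge0$.

*Case 3: $1-\pi\ge\nu$.* Then

$$\frac{C\eta+C(h-b)}{\hat h^2}=\frac{C(1-\pi)}{\hat h}\ge\frac{5d}{\hat h},$$

so $J\ge-C(h-b)/\eta^2$.

*Case 4: none of the above.* Lemma 5(3) gives $s\ge-1-\theta$. Since $h/\hat h\ge\pi>1-\nu$ and $(h-b)/\hat h<\nu$, Lemma 5(4) gives

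$$s+D\ge2-12/d-2\nu-2\theta-(d+1)\nu\ge2-4\theta.$$

So $I\ge1/25$ by Lemma 6, and $J\ge0$.

**Step 3: second derivatives.** The mixed derivative of $\Phi_0$ in any two directions is $-1+O_\eta(\delta)<0$. The same holds for $\Phi_1$ if at least one direction is wrong. For two correct directions, with parameters $\Delta$ and $\Delta'$, the mixed derivative of $\Phi_1$ is exactly

$$\frac{\delta\,\gamma(s)\,\psi''(D)\,\Delta\Delta'}{10\hat h^2}\le0.$$

**Step 4: passing to $\Phi$.** The difference $\Phi_1-\Phi_0=Q-P(t,w+z)$ and its gradient vanish when $b=z=0$. As $0\le z\le db$, this difference is $O_\eta(b^2)$ and its gradient is $O_\eta(b)$. Hence the terms containing $\lambda'$ or $\lambda''$ contribute $O_\eta(\xi)$ to the first and second derivatives of $\Phi$.

The term $\mu(t-t^2/4)$ contributes at least $\mu/2$ to first derivatives and exactly $-\mu/2$ to second derivatives. For small $\xi$, the first derivatives of $\Phi$ at $Y(S)$ are therefore at least $\mu/4$, and the second derivatives are at most $-\mu/4$.

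**Step 5: passing to $f$.** By Taylor's theorem, every marginal value of $f$ is at least $\mu/(4n)-O(n^{-2})>0$.

Now let $p,p'$ label distinct unlabeled elements, with directions $e,e'$ at $S$. Write $Y=Y(S)$ and $Y'=Y+(e+e')/n$. By Lemma 5(2), the point $Y(S\cup\{p,p'\})$ has the same $a,b$ as $Y'$, no larger $w,z$, and no smaller $X$. For fixed $a,b$ with $b\le h$, the function $\Phi$ is nondecreasing in $w$ and $z$, because $g',q_s,q_D>0$. It is nonincreasing in $X$. Hence the second difference of $f$ in $p,p'$ is at most

$$\Phi(Y')-\Phi(Y+e/n)-\Phi(Y+e'/n)+\Phi(Y)\le-\frac{\mu}{4n^2}+O(n^{-3})<0.$$

So $f$ is orthant submodular, and Lemma 1 applies. □

### 3.3 Proof of Theorem 1

The value $\Phi(Y(\emptyset))=P(0,1-d)$ does not depend on the hidden choices. Neither does the function

$$f_0(S)=P\big(t,W(S)/n\big)+\mu(t-t^2/4)-P(0,1-d),\qquad t=|S|/n.$$

**The hidden choices are invisible.** Fix a labeling $S$. By Hoeffding's inequality and Lemma 4, with probability $1-e^{-\Omega(n)}$ we have

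$$|S^+|\le\beta n\quad\text{and}\quad\kappa(S)\le N(S)/d+\beta n.$$

We claim that in this event $f(S)=f_0(S)$. Since $\lambda(b)=0$, it suffices to show $H=0$. This is clear if $h\ge2h_0$.

Otherwise the set $A$ of unlabeled elements of $S$ has size at most $2h_0n$. Count the open edges by their slots and apply Lemma 3:

$$N(S)\le r(S)+d|A|-|\Gamma(A)|\le r(S)+2u(S).$$

Therefore

$$\Xi(S)\le\beta n+\tfrac2d\big(N(S)-r(S)-2u(S)\big)\le\beta n.$$

Removing the correct pairs changes $\Xi$ by at most $5\beta n$. So $X\le6\beta\le\theta\eta/2$, and $H=0$ as claimed.

**The optimum.** With probability $1-e^{-\Omega(n)}$, Lemma 4 gives $|O|\ge(1-\beta)n$. At $\boldsymbol o$ we then have $a=0$, $\lambda(b)=1$ and $H=0$. When $a=0$ and $\eta\le1$, the brackets in the definitions of $P$ and $Q$ are bounded in absolute value by a constant $C'$ that does not depend on $\eta$. Taking $\beta\le\delta$, we get

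$$\mathrm{OPT}\ge f(\boldsymbol o)\ge1-(2C'+1)\delta.\tag{5}$$

**Feasible solutions.** Let $S$ be feasible, and put $h'=u(S)/n$. An unsettled slot is either unused or adjacent to an unlabeled element. There are $h'n$ unused slots, so $-dh'\le W(S)/n\le h'$. The bracket in $P$ is $O_\eta(1)$-Lipschitz on the relevant domain. Hence

$$P\big(t,W(S)/n\big)\le\tfrac12-\tfrac{h'^2}2+\delta\rho(1)+O_\eta(\delta)h'\le\tfrac12+\delta\big(\tfrac1{50}\ln\eta+2C\big)+O_\eta(\delta^2).$$

Choose $\eta$ so that $\frac1{50}\ln\eta+2C\le-2C'-3$. For small $\delta$ and $\mu$, it follows that

$$f_0(S)\le\tfrac12-(C'+2)\delta.\tag{6}$$

**Conclusion.** Consider an algorithm that makes at most $e^{cn}$ queries, for a small constant $c>0$. Fix its random bits and run it on $f_0$. Its queries and its output are then independent of the hidden choices. By a union bound, $f$ and $f_0$ agree on all of them with probability $1-e^{-\Omega(n)}$. In that event the run on $f$ is identical.

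Since $f$ is bounded, (5) and (6) give, for large $n$,

$$\mathbb E f(\text{output})\le\tfrac12\,\mathbb E\,\mathrm{OPT}-\delta.$$

This excludes the ratio $1/2-\delta_0$ for a constant $\delta_0>0$ when $k=k_0:=dK$. For larger $k$, add copies of one label. This preserves monotonicity, orthant submodularity and all the bounds. □

The constraint can also be written with budgets on labels alone.

**Corollary 1.** *Suppose $k$ is part of the input, the labels are partitioned into classes, and each class $\mathcal C$ imposes $\sum_{i\in\mathcal C}|X_i|\le1$. Then the ratio $1/2-\delta_0$ for monotone functions requires $2^{\Omega(n)}$ queries.*

*Proof.* Rename the label $(j,c)$ of an element as $(\text{slot used},j,c)$, and form one class for each slot. Let $f$ ignore pairs that correspond to no edge. □

## 4 Analysis of the Algorithm for Strongly Base Orderable Matroid Constraints

Let $L=\ln\frac32$ and $\alpha=3/(5+9L)=0.3468\ldots$

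**Theorem 2.** *Suppose $f$ is monotone and $\mathcal M_1,\mathcal M_2$ are strongly base orderable. Then Algorithm 1 returns a feasible solution of problem (1) with expected value at least $\big(\alpha-O(\varepsilon\ln\frac1\varepsilon)\big)\mathrm{OPT}$.*

Let $\mathrm{OPT}_T$ be the largest gain $f(\boldsymbol y\mid T)$ over feasible extensions $T\cup\boldsymbol y$. Then $\mathrm{OPT}_T\le\mathrm{OPT}$. We show that each round either gains much or leaves much to gain.

**Lemma 8.** *Consider a round that starts from $T$ and finds $\boldsymbol x$ satisfying (2). Let $S$ be the sample taken in step (c). For $0\le\alpha'\le\alpha$,*

$$\mathbb E\big[f(S\mid T)+\alpha'\,\mathrm{OPT}_{T\cup S}\big]\ge\frac{3+4\alpha'}{9(1+L)}\,\mathrm{OPT}_T-O(\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Write $f$ for $f(\cdot\mid T)$. Let $\boldsymbol o$ attain $\mathrm{OPT}_T$, and take $m_1,m_2$ from Lemma 2. Dummy pairs are sampled like all others. Call $p\in\boldsymbol o$ *free* if $m_1(p)\notin S$. By Lemma 2(2), $S$ and the free pairs together form a labeling. Put $\phi=F(\boldsymbol x)$.

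Order $\boldsymbol o$ arbitrarily. Let $u_p$ be the expected marginal value of $p$ with respect to $S$ and the earlier free pairs, conditional on $p$ being free.

**Step 1: comparison with the optimum.** Sample $\boldsymbol x$ at rate $t$ instead of $1/3$. Let $\phi(t)$ be the expected value of the sample, and let $Z(t)$ be the expected value of the sample together with the free pairs.

Putting $m_1(p)$ into the sample costs at most the marginal value of $p$, by monotonicity. Each $p$ is free with probability $1-t$, and the marginal values of the free pairs, each taken last, sum to at most their joint marginal value. Thus

$$Z'(t)\ge-m(t),\qquad\text{where } m(t)=\frac{Z(t)-\phi(t)}{1-t}.$$

It follows that $m'(t)\ge-\phi'(t)/(1-t)$. Also $m(0)=f(\boldsymbol o)$ and $m(1/3)=\sum_pu_p$. Since $\phi'(t)$ is nonincreasing and $1/(1-t)$ is increasing, Chebyshev's integral inequality gives

$$\sum_pu_p\ge f(\boldsymbol o)-\int_0^{1/3}\frac{\phi'(t)}{1-t}\,dt\ge f(\boldsymbol o)-3L\phi.\tag{7}$$

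**Step 2: two conditional marginal values.** Let $p^+$ be the pair of $\boldsymbol o$ with $m_1(p^+)=m_2(p)$, if there is one. If $p^+=p$, put $R_p=r_p=u_p$.

Otherwise, let $C_p$ consist of $S\setminus\{m_1(p),m_2(p)\}$ and the earlier free pairs other than $p^+$. This set is independent of the coins of $m_1(p)$ and $m_2(p)$. Put $R_p=\mathbb Ef(p\mid C_p)$. Put $r_p=\mathbb Ef(p\mid C_p\cup\{p^+\})$ if $p^+$ exists and precedes $p$, and $r_p=R_p$ otherwise.

Orthant submodularity gives $R_p\ge r_p$. Conditioning on the coin of $m_2(p)$ gives

$$u_p\le\tfrac13R_p+\tfrac23r_p.\tag{8}$$

Call $p$ *alive* if neither $m_1(p)$ nor $m_2(p)$ lies in $S$. This has probability at least $4/9$. By Lemma 2(1), the alive pairs extend $T\cup S$ feasibly. Their joint gain is at least the sum of their marginal values with respect to $S$ and all earlier free pairs. Given that $p$ is alive, its term has expectation $r_p$. Hence

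$$\mathbb E\,\mathrm{OPT}_{T\cup S}\ge\tfrac49\sum_pr_p.\tag{9}$$

**Step 3: local optimality.** The links $p\to p^+$ split $\boldsymbol o$ into paths and cycles. Keep each component with at most $\ell$ pairs as one block. Close each longer path into a cycle, and cut each long cycle into the fewest possible arcs of at most $\ell$ pairs, with a uniformly random rotation. Each link is cut with probability at most $2/\ell$.

For a block $B$, let $A_B=m_1(B)\cup m_2(B)$. A pair of $\boldsymbol x$ lies in at most two sets $A_B$, and it lies in two only if the corresponding link is cut.

The set $(\boldsymbol x\setminus A_B)\cup B$ is a neighbor of $\boldsymbol x$. Adding $B$ to $\boldsymbol x\setminus A_B$ raises $F$ by $\frac13\sum_{p\in B}g_p$. Here $g_p$ is the expected marginal value of $p$ with respect to $S\setminus A_B$ and an independent one-third sample of the earlier pairs of $B$.

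Generate the sample of the pairs other than $p^+$ by keeping each free one with probability $1/2$. This is valid because their freeness depends on distinct coins in $A_B$. The resulting context is contained in $C_p$, apart from $p^+$. That pair appears only if it precedes $p$, and then independently with probability at most $1/3$. Therefore $g_p\ge\frac23R_p+\frac13r_p$. The same bound holds when $p^+=p$.

Let $c_a\ge0$ be the increments of $F$ along a fixed order of $\boldsymbol x$, so that $\sum_ac_a=\phi$. By submodularity, removing $A_B$ lowers $F$ by at most $\sum_{a\in A_B}c_a$. Sum (2) over the at most $n$ blocks, and average over the cuts:

$$\tfrac13\sum_p\big(\tfrac23R_p+\tfrac13r_p\big)\le(1+2/\ell)\phi+5n\tau\le\phi+O(\varepsilon)\,\mathrm{OPT}.\tag{10}$$

**Step 4: combining the bounds.** Put

$$c=\frac{3+4\alpha'}{9(1+L)},\qquad c_1=\tfrac13-cL,\qquad c_2=\tfrac49\alpha'.$$

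Then $c_1+c_2=c\le\alpha$ and $c_1>0.19>c_2$. Therefore

$$c_1\big(\tfrac23R_p+\tfrac13r_p\big)+c_2r_p=c\big(\tfrac13R_p+\tfrac23r_p\big)+\tfrac13(c_1-c_2)(R_p-r_p)\ge cu_p,$$

where the last step uses (8). Write $\phi=3c_1\phi+3cL\phi$ and apply (10) to the first term. With (9) and (7), we obtain

$$\begin{aligned}
\phi+\alpha'\,\mathbb E\,\mathrm{OPT}_{T\cup S}&\ge c\Big(\sum_pu_p+3L\phi\Big)-O(\varepsilon)\,\mathrm{OPT}\\
&\ge c\,f(\boldsymbol o)-O(\varepsilon)\,\mathrm{OPT}.\qquad\square
\end{aligned}$$

*Proof of Theorem 2.* Define $\alpha_0=0$ and $\alpha_{j+1}=(3+4\alpha_j)/(9+9L)$. This sequence increases to $\alpha$, and $\alpha-\alpha_j\le e^{-j}$.

By Lemma 8 and induction, $j$ rounds started from any feasible $T$ gain at least $\alpha_j\mathrm{OPT}_T-O(j\varepsilon)\mathrm{OPT}$ in expectation. The error term includes the probability, at most $\varepsilon$ per round, of an inaccurate estimate. Take $T=\emptyset$ and $j=\lceil\ln(1/\varepsilon)\rceil$. □

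Individual size constraints form a partition matroid on the pairs, so we obtain the following.

**Corollary 2.** *Monotone $k$-submodular maximization under $|X_i|\le B_i$, $i\in[k]$, has a randomized $0.346$-approximation algorithm whose running time is polynomial in $n$ and $k$.*

## 5 Discussion

For large $k$, the optimal ratio for monotone $k$-submodular maximization under a partition matroid on pairs lies in $[0.346,\ 1/2-\delta_0]$. It is thus neither the greedy ratio $1/3$ nor the unconstrained limit $1/2$.

Theorem 1 also shows that the loss of rounding, raised in [22], cannot be avoided for this constraint. Let $\tilde F$ be the multilinear extension of [18], and run continuous greedy $y(t)$ over the convex hull of the feasible solutions. Along the path $y(t)+(1-t)\mathbf 1_{\boldsymbol o}$, the value of $\tilde F$ decreases at rate at most

$$\langle\mathbf 1_{\boldsymbol o},\nabla\tilde F(y(t))\rangle\le\tfrac{d}{dt}\tilde F(y(t)).$$

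Hence $\tilde F(y(1))\ge\mathrm{OPT}/2$, up to an arbitrarily small discretization error. By Theorem 1, every rounding procedure with subexponentially many queries loses a constant fraction of this value in the worst case.

Our lower bound needs several labels to share one budget, so it does not decide whether $1/2$ is attainable under individual size constraints or under two matroids on the support. Our algorithm does not cover general matroids, non-monotone functions or an additional knapsack. These cases, and the exact threshold for partition matroids, remain open.

## References

1. Aggarwal, V.: Geometry-dependent approximation for non-monotone $k$-submodular maximization. arXiv:2610.04049 (2026)
2. Buchbinder, N., Feldman, M., Naor, J., Schwartz, R.: Submodular maximization with cardinality constraints. In: SODA, pp. 1433–1452 (2014)
3. Chekuri, C., Vondrák, J., Zenklusen, R.: Multi-budgeted matchings and matroid intersection via dependent rounding. In: SODA, pp. 1080–1097 (2011)
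4. Chen, S.: A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677 (2026)
5. Chen, S., Gao, S., Jiang, Z., Yang, W.: A combinatorial $(1/2-\varepsilon)$-approximation for $k$-submodular maximization under multiple knapsacks. arXiv:2610.24505 (2026)
6. Feige, U., Mirrokni, V.S., Vondrák, J.: Maximizing non-monotone submodular functions. SIAM J. Comput. **40**(4), 1133–1153 (2011)
7. Filmus, Y., Ward, J.: Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput. **43**(2), 514–542 (2014)
8. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. Amer. Math. Soc. **43**(4), 439–561 (2006)
9. Huber, A., Kolmogorov, V.: Towards minimizing $k$-submodular functions. In: ISCO, pp. 451–462 (2012)
10. Iwata, S., Tanigawa, S., Yoshida, Y.: Improved approximation algorithms for $k$-submodular function maximization. In: SODA, pp. 404–413 (2016)
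11. Lee, J., Sviridenko, M., Vondrák, J.: Submodular maximization over multiple matroids via generalized exchange properties. Math. Oper. Res. **35**(4), 795–806 (2010)
12. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions-I. Math. Program. **14**(1), 265–294 (1978)
13. Ohsaka, N., Yoshida, Y.: Monotone $k$-submodular function maximization with size constraints. Adv. Neural Inf. Process. Syst. **28**, 694–702 (2015)
14. Sakaue, S.: On maximizing a monotone $k$-submodular function subject to a matroid constraint. Discret. Optim. **23**, 105–113 (2017)
15. Sarpatwar, K.K., Schieber, B., Shachnai, H.: Constrained submodular maximization via greedy local search. Oper. Res. Lett. **47**(1), 1–6 (2019)
16. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
17. Vondrák, J.: Symmetry and approximability of submodular maximization problems. SIAM J. Comput. **42**(1), 265–304 (2013)
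18. Wang, B., Zhou, H.: Multilinear extension of $k$-submodular functions. arXiv:2107.07103 (2021)
19. Wang, C.: A 1/2-approximation for budgeted $k$-submodular maximization. arXiv:2507.12875 (2025)
20. Wang, Z., Wang, Y., Yang, W.: An analytic 0.48-approximation for non-monotone $k$-submodular maximization under a matroid constraint. arXiv:2610.20140 (2026)
21. Ward, J., Živný, S.: Maximizing $k$-submodular functions and beyond. ACM Trans. Algorithms **12**(4), 47:1–47:26 (2016)
22. Yu, K., Li, M., Zhou, Y., Liu, Q.: Guarantees for maximization of $k$-submodular functions with a knapsack and a matroid constraint. In: AAIM 2022, LNCS 13513, pp. 156–167 (2022)
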